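# Classification of non-stationary Gaussian time series without local stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consistency results for classifying non-stationary time series usually require the second-order structure to change slowly or at few points. We show that for zero-mean Gaussian series this requirement can be dropped, even with one training series per group. Our rule sums squared Fisz ratios of raw wavelet periodograms, with no smoothing, bias correction or feature selection. Given $N$ training series of length $T$ per group, it errs with probability at most $\exp\{-\min(\mathcal F,N\mathcal F^2/T)/(64\Lambda)\}$. Here $\mathcal F$ is a relative distance between the wavelet variances of the groups, and $\Lambda$ measures correlation among wavelet coefficients. For $\mathcal F/T$ below a constant, the exponent has the minimax order over wavelet processes whose amplitudes are arbitrary within a fixed factor of those of white noise.

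We also consider groups separated by Chernoff information $cT$. For covariance matrices with eigenvalues in a fixed positive interval and off-diagonal decay of polynomial order $\alpha$, the minimax exponent has order $NTc^{2+1/\alpha}$ when $c$ is small and $Nc\le1$. For locally stationary wavelet processes with a known wavelet and spectra comparable to that of white noise, the asymptotic minimax exponent per observation is exactly $2Nc/(2N+1)$.

**Keywords:** Chernoff information, discrimination, Fisz transform, minimax error exponent, non-decimated wavelet transform.

## 1 Introduction

In seismology and neuroscience, a long recording must often be assigned to a group for which few labelled examples exist. The earthquake and explosion data analysed by Fryzlewicz and Ombao (2009) contain eight series per group, each of length 2048. Such signals are not stationary, and the usual remedy is to assume that they are locally stationary [Dahlhaus (1997)], so that a time-varying spectrum can be estimated by averaging over time. This paper asks whether classification needs that assumption, and how much it gains from it.

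Our contributions, all for zero-mean Gaussian series, are as follows. First, a rule based on unsmoothed wavelet periodograms is consistent from one training series per group, however irregularly the second-order structure varies. It suffices that the wavelet coefficients are not too strongly correlated and that a distance between their variances grows faster than $\sqrt T$. A lower bound shows that this threshold, and the order of the error exponent, cannot be improved. Second, for small separations we find the order of the minimax exponent over a class defined only by eigenvalue bounds and decay of covariances. Third, we find the exact minimax exponent for locally stationary wavelet (LSW) processes with spectra comparable to that of white noise. For fixed $N$ and a small Chernoff information $c$ per observation, the exponent is linear in $c$ with local stationarity and at most quadratic without it.

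Classifiers for locally stationary series were developed by Sakiyama and Taniguchi (2004) and by Huang, Ombao and Stoffer (2004). Our starting point is Fryzlewicz and Ombao (2009), who work in the LSW model of Nason, von Sachs and Kroisandt (2000). They compare spectra by a quadratic distance and prove a polynomial error bound when the group spectra are known and piecewise constant. They note that smoothing may be needed when training series are few. They also raise, without analysis, the use of the Fisz distance for selecting features and the weighting of scales. Krzemieniewska, Eckley and Fearnhead (2014) refine their method. Qian, Ding and Li (2025) obtain consistency from one training series per group, for autocovariances that are smooth in time.

In high-dimensional classification, Chan and Hall (2009) remove the bias of distance-based rules by subtracting within-group distances, which needs two examples per group. Bleakley and Ramdas (2026) study when one example per group suffices to beat chance. Ratios of raw periodograms were used by Coates and Diggle (1986) to compare stationary spectra, and Fisz ratios by Fryzlewicz and Nason (2006) to stabilize variance. We know of no earlier consistency theorem for dependent series with one example per group and no regularity in time.

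The form of our first bound parallels the trade-offs found for independent samples and Gaussian means by Gerber and Polyanskiy (2022) and Gerber, Han and Polyanskiy (2023). We borrow their device of randomizing one group in the lower bounds. Error exponents with training data go back to Gutman (1989); see Feder and Merhav (2002) and Bell and Kochman (2021) for minimax formulations. Our exact constant rests on an inequality among four covariance matrices, whose simpler Bhattacharyya analogue follows from the triangle inequality of Sra (2016).

Section 2 sets out the models. Section 3 gives the method and the theorems, Section 4 gives examples, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 The model

### 2.1 Definition

Group $\Pi_g$, $g=1,2$, generates $N(0,\Sigma_g)$ vectors indexed by $t=0,\dots,T-1$, where $\Sigma_g$ is positive definite and unknown. We observe training series $Y^{g,1},\dots,Y^{g,N}$ from each group and an unlabelled series $X$, all independent. The *error* $e$ of a rule is the larger of its two misclassification probabilities, computed over $X$ and the training data.

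Let $\psi_j=(\psi_{j,0},\psi_{j,1},\dots)$, $j\le-1$, be the unit-norm discrete wavelets of a fixed Daubechies family, Haar included. Put $v_{j,k}=(\psi_{j,t-k})_{t=0}^{T-1}$. The even shifts of $\psi_{-1}$ are orthonormal. Also
$$\sum_{j\le-1}\sum_{k\in\mathbb Z}2^jv_{j,k}v_{j,k}^\top=I,\tag{2.1}$$
which says that white noise has wavelet spectrum $2^j$ [Fryzlewicz, Van Bellegem and von Sachs (2003)].

**Definition 2.1.** *For $K>1$, the class $\mathcal W(K)$ consists of the series*
$$X_t=\sum_{j\le-1}\sum_{k\in\mathbb Z}W_{j,k}\psi_{j,t-k}\xi_{j,k},\qquad K^{-1}2^j\le W_{j,k}^2\le K2^j,$$
*with independent $N(0,1)$ variables $\xi_{j,k}$ and otherwise arbitrary deterministic amplitudes $W_{j,k}$.*

*The class $\mathcal L$ consists of the sequences, indexed by $T$, that lie in $\mathcal W(K)$ for some $K$ and have $W_{j,k}^2=S_j(k/T)$. Here each $S_j$ is Riemann integrable on $[0,1]$, and $S_j(z)=S_j(0)$ for $z<0$.*

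Thus $\mathcal L$ is a class of LSW processes, whereas neighbouring amplitudes in $\mathcal W(K)$ are unrelated. The upper bound on the amplitudes is assumed by Fryzlewicz and Ombao (2009), and we add the lower bound. By (2.1), covariance matrices from $\mathcal W(K)$ satisfy
$$K^{-1}I\preceq\Sigma\preceq KI.\tag{2.2}$$

**Definition 2.2.** *For $\alpha>0$, the class $\mathcal A(\alpha,K)$ consists of the zero-mean Gaussian series whose covariance matrix satisfies (2.2) and*
$$T^{-1}\sum_{|t-u|\ge r}\Sigma_{tu}^2\le Kr^{-\alpha},\qquad r=1,2,\dots$$

### 2.2 Wavelet periodogram and measures of separation

Let $\mathcal M$ be the set of $(j,k)$ whose wavelet is supported in $\{0,\dots,T-1\}$, so that $\sum_{\mathcal M}2^j\le T$. The wavelet periodogram is $I_{j,k}(X)=(v_{j,k}^\top X)^2$. Let $\sigma^{(g)}_{j,k}$ be the standard deviation of $v_{j,k}^\top X$ in $\Pi_g$. The *Fisz separation* of the groups is
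$$\mathcal F=\sum_{(j,k)\in\mathcal M}2^j\rho_{j,k}^2,\qquad \rho_{j,k}=\frac{\sigma^{(1)}_{j,k}-\sigma^{(2)}_{j,k}}{\sigma^{(1)}_{j,k}+\sigma^{(2)}_{j,k}}.$$
Let $\Lambda$ be the largest eigenvalue, over both groups, of the matrix indexed by $\mathcal M$ with entries $2^{(j+j')/2}\operatorname{corr}(v_{j,k}^\top X,v_{j',k'}^\top X)$.

Our second measure does not involve wavelets. Write $\varphi_P$ for the $N(0,P)$ density, and $\ell(P,Q)$ for the logarithms of the eigenvalues of $P^{-1}Q$ in decreasing order. With $g_s(x)=\log(1-s+se^x)-sx$, the quantity $J_s(P,Q)=-\log\int\varphi_P^s\varphi_Q^{1-s}$ satisfies
$$2J_s(P,Q)=\log\frac{\det\{(1-s)P+sQ\}}{(\det P)^{1-s}(\det Q)^s}=\sum_i g_s\{\ell_i(P,Q)\}.\tag{2.3}$$
The *Chernoff information* is $\mathcal C(P,Q)=\max_{0\le s\le1}J_s(P,Q)$, and we write $\mathcal C=\mathcal C(\Sigma_1,\Sigma_2)$. With known covariances, the likelihood ratio rule has error at most $\exp(-\mathcal C)$.

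If both groups satisfy (2.2), then, with constants depending only on $K$,
$$\mathcal C\asymp\|\Sigma_1-\Sigma_2\|_F^2,\tag{2.4}$$
where $\|\cdot\|_F$ is the Frobenius norm. Indeed, $g_s(x)\le x^2/8$, $g_{1/2}(x)=\log\cosh(x/2)$, $|\ell_i|\le2\log K$, and $\sum_i(e^{\ell_i}-1)^2=\|\Sigma_1^{-1/2}(\Sigma_2-\Sigma_1)\Sigma_1^{-1/2}\|_F^2$.

## 3 Classification method

The *Fisz rule* has three steps.

1. Compute the wavelet periodograms of $X$ and of every training series.

2. For $g=1,2$, form
$$D_g=\frac1N\sum_{n=1}^N\sum_{(j,k)\in\mathcal M}2^j\left\{\frac{I_{j,k}(X)-I_{j,k}(Y^{g,n})}{I_{j,k}(X)+I_{j,k}(Y^{g,n})}\right\}^2 .$$

3. Assign $X$ to the group with the smaller $D_g$.

### 3.1 Remarks on the methodology and implementation

*Why one series is enough.* For independent $x\sim N(0,\sigma_1^2)$ and $y\sim N(0,\sigma_2^2)$,
$$E\left(\frac{x^2-y^2}{x^2+y^2}\right)^2=\frac12+\frac12\left(\frac{\sigma_1-\sigma_2}{\sigma_1+\sigma_2}\right)^2.\tag{3.1}$$
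Noise contributes $1/2$ whatever the variances are. Hence $E(D_2-D_1)=\pm\mathcal F/2$ exactly, with the sign given by the true group. No variance has to be estimated.

*Weights and cost.* The weight $2^j$ offsets the oversampling of scale $j$, as (2.1) shows. Once the wavelet is chosen there is no tuning parameter, and the rule takes $O(NT\log T)$ operations.

*More than two groups.* One again minimizes $D_g$. The error is at most the sum of the bounds (3.2) below over the competing groups.

### 3.2 Main results

**Theorem 3.1.** *(i) For all positive definite $\Sigma_1,\Sigma_2$ and all $N\ge1$, the Fisz rule satisfies*
$$e\le\exp\left\{-\frac1{64\Lambda}\min\left(\mathcal F,\frac{N\mathcal F^2}T\right)\right\}.\tag{3.2}$$
*If both groups satisfy (2.2), then $\Lambda\le K^2$.*

*(ii) Let $K>1$. There are positive $C,c_0,T_0$, depending only on $K$ and the wavelet, with the following property. If $T\ge T_0$, $N\ge1$ and $0<c\le c_0$, then every rule has*
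$$e\ge\tfrac14\exp\{-CT\min(c,Nc^2)\}$$
*for some pair in $\mathcal W(K)$ with $\mathcal F\ge cT$ and $\mathcal C\ge cT$.*

In particular, for any fixed $N\ge1$, pairs in $\mathcal W(K)$ with $\mathcal F\ge F_T$ can be classified with uniformly vanishing error if and only if $F_T/\sqrt T\to\infty$.

Two covariance matrices can differ and still have the same wavelet variances. The next result covers every kind of second-order difference.

**Theorem 3.2.** *Let $\alpha>0$ and $K>1$. Let $R$ be the infimum over rules of the supremum of $e$ over pairs in $\mathcal A(\alpha,K)$ with $\mathcal C\ge cT$. There are positive $C,c_0$, depending only on $\alpha$ and $K$, such that for $T\ge2$, $N\ge1$ and $0<c\le\min(c_0,1/N)$,*
$$C^{-1}\exp(-CNTc^{2+1/\alpha})\le R\le C\exp(-C^{-1}NTc^{2+1/\alpha}).$$

For fixed $N$, uniform consistency over $\mathcal A(\alpha,K)$ is therefore possible exactly when the guaranteed Chernoff information grows faster than $T^{(\alpha+1)/(2\alpha+1)}$.

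The last result gives the exact exponent under local stationarity. For a sequence of rules and a pair in $\mathcal L$, put $\mathcal E=\liminf_T(-T^{-1}\log e)$.

**Theorem 3.3.** *Fix the wavelet, $N\ge1$ and $c>0$. Then*
$$\max_{\text{rules}}\ \inf_{\text{pairs}}\ \mathcal E=\frac{2N}{2N+1}\,c,$$
*where the infimum is over pairs in $\mathcal L$ with $\liminf_T\mathcal C/T\ge c$, and the rules may depend on $c$ and the wavelet.*

With eight training series per group, ignorance of locally stationary spectra thus costs $1/17$ of the exponent $c$ in the worst case. With arbitrary amplitudes, Theorem 3.1(ii) shows that a fraction of order at most $Nc$ survives.

### 3.3 Other variations of the method

*Windows in place of wavelets.* For $x,y\in\mathbb R^m$, define
$$\kappa_m(x,y)=\frac12+\frac14\left\{\cos\frac{x^\top y}{\sqrt m}-\cos\frac{|x|^2-|y|^2}{2\sqrt m}\right\}.$$
If $x$ and $y$ are independent with the same zero-mean Gaussian law, rotating the pair through $45^\circ$ shows that the two cosines have the same distribution. The mean is then $1/2$, as in (3.1). Let $X_{[i]}$ be the restriction of $X$ to the window $\{i,\dots,i+m-1\}$ modulo $T$. The upper bound of Theorem 3.2 is attained by minimizing
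$$D_g=\frac1{Nm}\sum_{n=1}^N\sum_{i=0}^{T-1}\kappa_m\big(X_{[i]},Y^{g,n}_{[i]}\big),\qquad m\asymp c^{-1/\alpha}.\tag{3.3}$$

*Using local stationarity.* Call a spectrum *elementary* if $2^{-j}S_j$ is a step function with positive rational values and rational breakpoints at finitely many scales, and equals a common positive integer at all other scales. Enumerate these spectra, and let $\mathcal G_T$ contain the covariance matrices of the first $T$. Let $L_g(P,Q)$ be the likelihood of all $2N+1$ series when the groups have covariances $P,Q$ and $X\in\Pi_g$. Theorem 3.3 is attained by choosing $g$ to maximize
$$\max_{P,Q\in\mathcal G_T}\left[\log L_g(P,Q)-N\{cT-\mathcal C(P,Q)\}_+\right].\tag{3.4}$$

## 4 Applications of the method

### 4.1 LSW processes

Take two groups in $\mathcal L$ whose local spectral densities $f_g(z,\omega)=\sum_jS^{(g)}_j(z)|\hat\psi_j(\omega)|^2$ differ on a set of positive measure. For almost every $z$, dominated convergence gives
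$$(\sigma^{(g)}_{j,k})^2\to\frac1{2\pi}\int_{-\pi}^{\pi} f_g(z,\omega)|\hat\psi_j(\omega)|^2d\omega\qquad\text{as }T\to\infty,\ k/T\to z.$$
If these limits agree between the groups for all $j$, then $f_1(z,\cdot)-f_2(z,\cdot)$ is orthogonal to every $|\hat\psi_j|^2$, and hence to itself. Fatou's lemma therefore gives $\liminf\mathcal F/T>0$. So the Fisz rule has exponentially small error with unknown spectra and $N=1$.

### 4.2 Quadratic distance and smoothing

The Fisz ratio cannot simply be replaced by a difference. Let the groups be white noises with variances $v>1$ and $1$. Compare the finest-scale periodogram of $X$ with each group's average periodogram by quadratic distance. If $X\in\Pi_1$, each term of $D_2-D_1$ has mean
$$(v-1)^2-2(v^2-1)/N.$$
For $N=8$ and $v<5/3$ this is negative, so by the law of large numbers $X$ is misclassified with probability tending to one.

Smoothing over time reduces this bias, but it can also erase the signal. Take Haar wavelets, let $\Pi_2$ be standard white noise, and obtain $\Pi_1$ by changing the finest-scale amplitudes to $W^2_{-1,k}=1/2+(-1)^k\eta$, where $0<\eta<1/2$. At every scale, the difference between the expected periodograms changes sign from $k$ to $k+1$. It vanishes when averaged over an even number of consecutive locations. Yet $(\sigma^{(1)}_{-1,k})^2=1\pm\eta/2$, so $\mathcal F$ is of order $T$ and (3.2) is exponentially small.

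## 5 Discussion

For the Gaussian classes studied here, local stationarity is not needed for consistency, but it changes the order of the error exponent at small separations. The results have the following limitations.

1. The use of a single training series relies on the rotation invariance of Gaussian pairs. We also assume that the series in a group share one covariance matrix, and so are aligned in time.

2. Theorems 3.1 and 3.2 determine exponents up to constant factors. Theorem 3.2 does not cover $Nc>1$, and its window length depends on $c$, $\alpha$ and $K$.

3. Rule (3.4) shows that the constant in Theorem 3.3 is attained and is not intended for practical use. The lower bound in that theorem uses pairs with arbitrarily large $K$. We have not studied any of the rules numerically.

## Appendix. Proofs

### A.1 Two general lemmas

Let $U_i$ be finitely many matrices with $T$ rows and orthonormal columns, with weights $w_i>0$ of sum $w$. Suppose that in both groups, for all vectors $a_i$,
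$$\operatorname{Var}\Big(\sum_ia_i^\top U_i^\top X\Big)\le\Lambda\sum_iw_i^{-1}\operatorname{Var}(a_i^\top U_i^\top X).\tag{A.1}$$
If (2.2) holds and $\sum_iw_iU_iU_i^\top\preceq I$, then (A.1) holds with $\Lambda=K^2$. Indeed, its left side is at most $K|\sum U_ia_i|^2\le K\sum|a_i|^2/w_i$, and $|a_i|^2\le K\operatorname{Var}(a_i^\top U_i^\top X)$.

For a function $\kappa$ with values in $[0,1]$, put
$$h_i=\frac1N\sum_{n}\{\kappa(U_i^\top X,U_i^\top Y^{2,n})-\kappa(U_i^\top X,U_i^\top Y^{1,n})\}.$$

**Lemma A.1.** *Let $X\in\Pi_1$, $\delta_i=Eh_i$ and $\delta=\sum w_i\delta_i$. Assume (A.1), and that $E\{E(h_i\mid X)^2\}\le b\delta_i$ for all $i$, where $b\ge1$. Then*
$$P\Big(\sum_iw_ih_i\le0\Big)\le\exp\Big\{-\frac1{8\Lambda}\min\Big(\frac\delta b,\frac{N\delta^2}w\Big)\Big\}.$$

*Proof.* We have $|h_i|\le1$ and $\operatorname{Var}(h_i\mid X)\le1/(2N)$. Since $\exp(-y)\le1-y+y^2$ for $|y|\le1$,
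$$E\exp(-\lambda h_i)\le\exp\{-\lambda\delta_i/2+\lambda^2/(2N)\},\qquad0\le\lambda\le1/(2b).$$

We use Theorem 1 of Chen, Dafnis and Paouris (2015). It states that if jointly Gaussian centred vectors $G_i$ have a joint covariance matrix bounded above by the block diagonal matrix with blocks $p_i\operatorname{Cov}(G_i)$, then
$$E\prod_i f_i(G_i)\le\prod_i\{Ef_i(G_i)^{p_i}\}^{1/p_i}$$
for all measurable $f_i\ge0$.

Let $G_i$ collect the images under $U_i^\top$ of all $2N+1$ series. By independence and (A.1), we may take $p_i=\Lambda/w_i$. Therefore
$$P\Big(\sum w_ih_i\le0\Big)\le E\exp\Big(-\frac\lambda\Lambda\sum w_ih_i\Big)\le\exp\Big\{-\frac\lambda{2\Lambda}\Big(\delta-\frac{\lambda w}N\Big)\Big\}.$$
Take $\lambda=\min\{1/(2b),N\delta/(2w)\}$. $\square$

**Lemma A.2.** *Let $B$ be a random symmetric $T\times T$ matrix of operator norm at most one, let $B'$ be an independent copy, and let $0<\eta\le1/2$. For every rule there is a value of $B$ for which the pair $\Sigma_1=I+\eta B$, $\Sigma_2=I$ has*
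$$e\ge\tfrac14\exp\left[-\min\{T\eta^2,\ N^{-1}\log E\det(I-\eta^2BB')^{-N}\}\right].$$

*Proof.* Let $\mu_n$ be the law of $n$ series that are independent $N(0,I+\eta B)$ given $B$. Put $\nu=N(0,I)$ and $k_n=\mathrm{KL}(\mu_n\|\nu^{\otimes n})$. After averaging over $B$, the divergence between the laws of the data under the two labels is
$$\mathrm{KL}(\mu_{N+1}\|\mu_N\otimes\nu)=k_{N+1}-k_N.$$
The two error probabilities of any test sum to at least $\frac12\exp(-\mathrm{KL})$ [Tsybakov (2009), Lemma 2.6]. It remains to bound this increment.

The increment $k_{n+1}-k_n$ is the expected divergence from $\nu$ of the conditional law of one series given $n$ others. By exchangeability and convexity of the divergence, it is non-decreasing in $n$ and at most $E\,\mathrm{KL}\{N(0,I+\eta B)\|\nu\}\le T\eta^2$. Monotonicity also gives $k_{N+1}-k_N\le k_{2N}/N$. Finally, Jensen's inequality and the Gaussian integral
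$$\int\varphi_{I+\eta B}\,\varphi_{I+\eta B'}/\varphi_I=\det(I-\eta^2BB')^{-1/2}$$
give $k_{2N}\le\log E\det(I-\eta^2BB')^{-N}$. $\square$

To evaluate this bound we use the following fact. If $O$ is Haar distributed on the orthogonal group $O(m)$, $n\ge1$ is an integer and $0\le t<1$, then
$$E\det(I-tO)^{-n}\le(1-t^2)^{-n(n+1)/2}.\tag{A.2}$$
By Molien's formula the left side is $\sum_rd_rt^r$, where $d_r$ is the dimension of the space of invariant homogeneous polynomials of degree $r$ in $n$ vectors of $\mathbb R^m$. Every such invariant is a polynomial in the $n(n+1)/2$ inner products [Weyl (1939)]. Counting monomials in these gives (A.2).

### A.2 Proof of Theorem 3.1

(i) We first prove (3.1). Write $x+iy=r(\sigma_1\cos\phi+i\sigma_2\sin\phi)$ with $\phi$ uniform. Put $u=\exp(2i\phi)$ and $\rho=(\sigma_1-\sigma_2)/(\sigma_1+\sigma_2)$. For $\kappa(x,y)=(x^2-y^2)^2/(x^2+y^2)^2$,
$$2\kappa(x,y)-1=\operatorname{Re}\Big(\frac{x+iy}{x-iy}\Big)^2=\operatorname{Re}\Big(\frac{u+\rho}{1+\rho u}\Big)^2 .$$
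The last function is harmonic in $u$ on a neighbourhood of the closed unit disc. Its mean on the circle is its value $\rho^2$ at zero, which proves (3.1).

Apply Lemma A.1 with $U_i=v_{j,k}$ and $w_i=2^j$. Condition (A.1) restates the definition of $\Lambda$, so (2.1) and (2.2) give $\Lambda\le K^2$. By (3.1), $\delta_i=\rho_{j,k}^2/2$.

Since $0\le\kappa\le1$, the quantity $|E(h_i\mid X)|$ is at most the total variation distance between the laws of the wavelet coefficient in the two groups. The squared Hellinger affinity of these laws is $(1-\rho_{j,k}^2)/(1+\rho_{j,k}^2)$. Hence
$$E(h_i\mid X)^2\le1-\frac{1-\rho_{j,k}^2}{1+\rho_{j,k}^2}\le4\delta_i.$$
The lemma, with $b=4$, $\delta=\mathcal F/2$ and $w\le T$, gives (3.2) for $X\in\Pi_1$. The case $X\in\Pi_2$ is symmetric.

(ii) For large $T$, at least $T/4$ even integers $k$ have $(-1,k)\in\mathcal M$. For these $k$ put $W^2_{-1,k}=1/2+\eta\varepsilon_k$, with independent uniform signs $\varepsilon_k$. Put $W_{j,k}^2=2^j$ otherwise. This gives $\Sigma_1=I+\eta B$, where $B=\sum_k\varepsilon_kv_{-1,k}v_{-1,k}^\top$ is a sum over orthonormal vectors. Take $\Sigma_2=I$. Both groups lie in $\mathcal W(K)$ if $\eta\le(1-1/K)/2$.

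For the chosen $k$, we have $|\rho_{-1,k}|=\eta/(1+\sqrt{1\pm\eta})^2\ge\eta/5$. So $\mathcal F\ge T\eta^2/200$, and $\|\Sigma_1-\Sigma_2\|_F^2\ge T\eta^2/4$. By (2.4), taking $\eta^2=C_1c$ with $C_1=C_1(K)$ large makes both $\mathcal F$ and $\mathcal C$ at least $cT$. This choice is admissible if $c_0$ is small.

By (A.2) with $m=1$,
$$N^{-1}\log E\det(I-\eta^2BB')^{-N}\le-\tfrac12T(N+1)\log(1-\eta^4)\le2NT\eta^4.$$
Lemma A.2 completes the proof. $\square$

### A.3 Proof of Theorem 3.2

*Upper bound.* Below, $a$ and $C$ denote positive constants depending only on $K$. Let $X\in\Pi_1$, the other case being symmetric. Fix a window of length $m\le T$, and let $P,Q$ be its covariance matrices in the two groups. Put $G=P/\sqrt m$ and $H=Q/\sqrt m$, so that $\|G\|_F,\|H\|_F\le K$.

Let $\chi_P=E\exp\{i|x|^2/(2\sqrt m)\}$ for $x\sim N(0,P)$, and define $\chi_Q$ likewise. Then
$$|\chi_P|=\det(I+G^2)^{-1/4}\ge\exp(-K^2/4).$$
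With $\kappa=\kappa_m$, Gaussian integration gives
$$4\delta_i=\big\{\det(I+GH)^{-1/2}-|\chi_P\chi_Q|\big\}+\big\{|\chi_P\chi_Q|-\operatorname{Re}\chi_P\bar\chi_Q\big\}.\tag{A.3}$$
The second bracket is non-negative. To bound the first, consider
$$V=\binom IG(I+G^2)^{-1/2},\quad V_\perp=\binom{-G}I(I+G^2)^{-1/2},\quad Z=\binom IH(I+H^2)^{-1/2}.$$
The matrix $(V,V_\perp)$ is orthogonal and $Z^\top Z=I$. Put
$$\Gamma=V_\perp^\top Z=(I+G^2)^{-1/2}(H-G)(I+H^2)^{-1/2}.$$
Then
$$\frac{\det(I+GH)^2}{\det(I+G^2)\det(I+H^2)}=\det(V^\top Z)^2=\det(I-\Gamma^\top\Gamma)\le\exp(-\|\Gamma\|_F^2).$$
So the first bracket in (A.3) is at least $|\chi_P\chi_Q|\,\|\Gamma\|_F^2/4$. Since $\|\Gamma\|_F\ge\|G-H\|_F/(1+K^2)$,
$$\delta_i\ge a\|P-Q\|_F^2/m.\tag{A.4}$$

Next we check the moment condition of Lemma A.1. With $x=X_{[i]}$,
$$4|E(h_i\mid X)|\le|x^\top(P-Q)x|/(2m)+|\chi_P-\chi_Q|.$$
For the first term, $E\{x^\top(P-Q)x\}^2\le3K^2m\|P-Q\|_F^2$. For the second, (A.3) gives
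$$|\chi_P-\chi_Q|^2\le(|\chi_P|-|\chi_Q|)^2+8\delta_i.$$
The gradient of $M\mapsto\log\det(I+M^2)$ has Frobenius norm at most $2K$ on the segment from $G$ to $H$. Hence $\big||\chi_P|-|\chi_Q|\big|\le K\|G-H\|_F/2$. Together with (A.4), these bounds give $E\{E(h_i\mid X)^2\}\le C\delta_i$.

The $T$ windows, with weights $1/m$, satisfy $\sum w_iU_iU_i^\top=I$. So $w=T/m$, and we may take $\Lambda=K^2$. Let $m$ be even. Two times less than $m/2$ apart share at least $m/2$ windows, so (A.4) and Definition 2.2 give
$$\delta\ge\frac a{2m}\left\{\|\Sigma_1-\Sigma_2\|_F^2-4KT(m/2)^{-\alpha}\right\}.$$
Take $m=2\lceil C_2c^{-1/\alpha}\rceil$ with $C_2=C_2(\alpha,K)$ large. By (2.4), $\delta\ge acT/m$. As $Nc\le1$, Lemma A.1 bounds the error of (3.3) by $\exp(-aNTc^2/m)$, as required. If this $m$ exceeds $T$, then $NTc^{2+1/\alpha}$ is bounded by a constant and the claim is trivial.

*Lower bound.* Put $\eta^2=C_1c$ and $m=\lfloor\frac12\min(\eta^{-2/\alpha},T)\rfloor$. For small $c_0$, we have $m\ge1$ and $\eta\le(1-1/K)/2$. Let $B$ be block diagonal with $\lfloor T/(2m)\rfloor$ independent blocks
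$$\begin{pmatrix}0&O\\O^\top&0\end{pmatrix},\qquad O\text{ Haar distributed on }O(m),$$
padded with zeros. Then $T/2\le\|B\|_F^2\le T$, and $B$ vanishes at lags $2m$ and beyond. Since $\eta^2\le(2m)^{-\alpha}$, the matrix $I+\eta B$ belongs to $\mathcal A(\alpha,K)$. By (2.4), $\mathcal C(I+\eta B,I)\ge cT$ if $C_1$ is large.

Each block contributes $\det(I-\eta^2OO'^\top)^2$ to $\det(I-\eta^2BB')$, and $OO'^\top$ is Haar distributed. By (A.2) with $n=2N$,
$$N^{-1}\log E\det(I-\eta^2BB')^{-N}\le2NT\eta^4/m\le8N\eta^4(T\eta^{2/\alpha}+1).$$
Since $Nc^2\le1$, Lemma A.2 gives the result. $\square$

### A.4 Proof of Theorem 3.3

Put $\zeta=2N/(2N+1)$ and $\epsilon=1-\zeta=\zeta/(2N)$. For $p\in[0,1]$, write $\bar p=1-p$.

**Lemma A.3.** *Let $s_1,s_2\in(0,1)$, $s=(s_1+s_2)/2$ and $\theta=\zeta s+\epsilon\bar s$. For all real $x_0,x_1,x_2$,*
$$\frac\zeta2\sum_{i=1}^2g_{s_i}(x_0-x_i)\le g_\theta(x_0)+N\sum_{i=1}^2g_\theta(x_i).$$

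*Proof.* By continuity we may assume $s_1\ne s_2$. We use the Legendre representation
$$g_s(x)=\max_{0\le p\le1}\{(p-s)x-\mathrm{kl}(p,s)\},\qquad \mathrm{kl}(p,s)=p\log\frac ps+\bar p\log\frac{\bar p}{\bar s}.$$
For $p_1,p_2\in[0,1]$, put
$$d_i=p_i-s_i,\quad d=\tfrac12(d_1+d_2),\quad p=s+d,\quad y_0=\theta+\zeta d=\zeta p+\epsilon\bar s,\quad y_i=\theta-\epsilon d_i.$$
Since $\epsilon\le\theta\le1-\epsilon$,
$$y_i\ge\epsilon(\bar p_i+s_i),\qquad\bar y_i\ge\epsilon(p_i+\bar s_i),\qquad i=1,2.\tag{A.5}$$
Thus $y_0,y_1,y_2$ stay in a compact subset of $(0,1)$. Moreover,
$$\frac\zeta2\sum_{i=1}^2d_i(x_0-x_i)=(y_0-\theta)x_0+N\sum_{i=1}^2(y_i-\theta)x_i.$$
It therefore suffices to show that
$$\Phi(p_1,p_2)=\frac\zeta2\sum_{i=1}^2\mathrm{kl}(p_i,s_i)-\mathrm{kl}(y_0,\theta)-N\sum_{i=1}^2\mathrm{kl}(y_i,\theta)\ge0.$$
The inward derivative of $\Phi$ is $-\infty$ on the boundary of the square, so its minimum is at an interior critical point. We show that any such point has $d_1=d_2=0$, where $\Phi=0$.

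The critical point equations are $F(p_i,s_i)=\operatorname{logit}y_0$ for $i=1,2$, where
$$F(u,v)=\operatorname{logit}u-\operatorname{logit}v+\operatorname{logit}\{\theta-\epsilon(u-v)\}.$$
As in (A.5), the partial derivatives of the last term have absolute value at most $1/(\bar u+v)+1/(u+\bar v)$. This is less than both $1/u+1/\bar u$ and $1/v+1/\bar v$. Hence $F$ is strictly increasing in $u$ and strictly decreasing in $v$. Also
$$F(v,v)=\operatorname{logit}\theta,\qquad F(u,v)=F(\bar v,\bar u).$$
In particular, $d_1$ and $d_2$ both have the sign of $y_0-\theta=\zeta d$.

Suppose that $d\ne0$. Write $p_{1,2}=p\pm a$ and $s_{1,2}=s\pm b$, where $b\neq0$, and put $r=a-b$ and $q=p-\bar s$. As $d_{1,2}=d\pm r$ have the same strict sign, $|r|<|d|$.

Any two points on a level set of $F$ satisfy $(u-u')(v-v')\ge0$. Comparing $(p_1,s_1)$ first with $(p_2,s_2)$ and then with $(\bar s_2,\bar p_2)$ gives
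$$ab\ge0,\qquad q^2\ge r^2.\tag{A.6}$$

On exponentiating and using $\bar p_is_i=p_i\bar s_i-d_i$, the critical point equations become $p_i\bar s_i(y_0-y_i)=d_iy_0\bar y_i$. Their average is
$$d(p\bar s-ab)+\epsilon r(a\bar s-bp)=y_0\{d(\zeta\bar s+\epsilon p)+\epsilon r^2\}.$$
Now $y_0(\zeta\bar s+\epsilon p)=p\bar s+\zeta\epsilon q^2$, while $y_0-\bar s=\zeta q$ and $p-y_0=\epsilon q$. The averaged equation therefore reduces to
$$\frac{ab}{\zeta\epsilon}+q^2=-\frac rd\,q\Big(a+\frac\epsilon\zeta b\Big).$$
Let $L=\max\{q^2,(a+b)^2\}$, which is positive. By (A.6) and $\zeta\epsilon\le1/4$, the left side is at least $4ab+q^2\ge L$. Since $\epsilon\le\zeta$, the right side is at most $|r/d|L<L$. This contradiction shows that $d=0$, and hence $d_1=d_2=0$. $\square$

**Lemma A.4.** *For any positive definite $P,Q,P',Q'$ there is $\theta\in[\epsilon,1-\epsilon]$ with*
$$\frac\zeta2\{\mathcal C(P,Q)+\mathcal C(P',Q')\}\le J_\theta(P,Q')+NJ_\theta(P,P')+NJ_\theta(Q,Q').$$

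*Proof.* Horn (1950) showed that the ordered log singular values of a product of invertible matrices are majorized by the sum of those of the factors. Since $\ell(P,Q)/2$ lists the log singular values of $P^{-1/2}Q^{1/2}$,
$$\ell(P,Q)\prec\ell(P,Q')+\ell(Q',Q),\qquad\ell(P',Q')\prec\ell(P,Q')+\ell(P',P).$$
Let $s_1,s_2\in(0,1)$ attain $\mathcal C(P,Q)$ and $\mathcal C(P',Q')$. As $g_s$ is convex, the sums in (2.3) do not decrease when $\ell(P,Q)$ and $\ell(P',Q')$ are replaced by the majorizing vectors.

Now apply Lemma A.3 coordinatewise with $x_0=\ell(P,Q')$, $x_1=-\ell(Q',Q)$ and $x_2=-\ell(P',P)$. The last two vectors are permutations of $\ell(Q,Q')$ and $\ell(P,P')$, so summing gives the claim. $\square$

*Attainment.* Take two pairs $(P,Q)$ and $(P',Q')$ from $\mathcal G_T$. Put $\gamma=\{cT-\mathcal C(P,Q)\}_+$ and define $\gamma'$ similarly. By Lemma A.4,
$$\int L_1(P,Q)^\theta L_2(P',Q')^{\bar\theta}\le\exp\{-\zeta cT+\zeta(\gamma+\gamma')/2\}.$$
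Suppose that the data have density $L_1(P,Q)$, and consider the event
$$\log L_2(P',Q')-N\gamma'\ge\log L_1(P,Q)-N\gamma.$$
By Markov's inequality, its probability is at most $\exp\{\bar\theta N(\gamma-\gamma')\}$ times the integral above. Since $\bar\theta N\ge\epsilon N=\zeta/2$, this is at most $\exp\{-\zeta cT+(N+1)\gamma\}$. The argument for $X\in\Pi_2$ is the same with $\theta$ in place of $\bar\theta$. A union bound shows that, for groups in $\mathcal G_T$, rule (3.4) has
$$e\le T^2\exp\{-\zeta cT+(N+1)\gamma\}.\tag{A.7}$$

Now take a process in $\mathcal L$ with spectrum $S$ and covariance $\Sigma$, and let $\tau>0$. Upper Darboux sums at finitely many scales, and a constant multiple of $2^j$ at the others, give an elementary spectrum $\tilde S\ge S$ with $\sum_j\int_0^1(\tilde S_j-S_j)<\tau/K$. Its covariance satisfies $\tilde\Sigma\succeq\Sigma$. By dominated convergence over $j$, $T^{-1}\operatorname{tr}(\tilde\Sigma-\Sigma)$ tends to this sum of integrals. So for large $T$, we have $\tilde\Sigma\in\mathcal G_T$ and
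$$\log\det\tilde\Sigma-\log\det\Sigma\le K\operatorname{tr}(\tilde\Sigma-\Sigma)\le\tau T.$$

Apply this to both groups. Then $\varphi_{\Sigma_g}\le\exp(\tau T/2)\varphi_{\tilde\Sigma_g}$ pointwise. By (2.3), $\mathcal C(\tilde\Sigma_1,\tilde\Sigma_2)\ge\mathcal C-\tau T/2$, so the approximating pair eventually has $\gamma\le\tau T$. Hence (A.7) bounds the error at the true pair by
$$T^2\exp\{-\zeta cT+(2N+2)\tau T\}.$$
As $\tau$ is arbitrary, $\mathcal E\ge\zeta c$.

*Converse.* Let $C_M=\frac12\max_sg_s(M)$. Since $(1-s)M+\log s\le g_s(M)\le M$, we have $C_M\sim M/2$ as $M\to\infty$. Fix $M$ so large that $h=c/C_M<1$.

Let $\Sigma(x)$ be the covariance of the process in $\mathcal L$ with $S_j(z)=2^j\exp(x)$ for $z<h$ and $S_j(z)=2^j$ otherwise. By (2.1),
$$\Sigma(x)=I+\{\exp(x)-1\}H,\qquad H=\sum_j\sum_{k<hT}2^jv_{j,k}v_{j,k}^\top,\qquad0\preceq H\preceq I.$$
The entry $H_{tt}$ equals one for $t<hT$ and tends to zero as $t-hT\to\infty$. Thus $\operatorname{tr}H=hT+o(T)$ and $\operatorname{tr}H(I-H)=o(T)$. The eigenvalue distribution of $H$ therefore tends to mass $h$ at one and mass $1-h$ at zero. For $y\ge0$, it follows that
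$$T^{-1}\mathcal C\{\Sigma(x),\Sigma(x+M)\}\to c,\qquad \lim_T T^{-1}\mathrm{KL}(\varphi_{\Sigma(x)}\|\varphi_{\Sigma(x+y)})\le hy/2.$$

Put $u=M/(2N+1)$. Let $\mathbb Q$ be the law under which the two training samples have covariances $\Sigma(0)$ and $\Sigma(M)$, and $X$ has covariance $\Sigma(u)$. Consider two admissible scenarios:

- the groups are $\Sigma(u)$ and $\Sigma(M+u)$, and $X\in\Pi_1$;
- the groups are $\Sigma(0)$ and $\Sigma(M)$, and $X\in\Pi_2$.

Since $2Nu=M-u=\zeta M$, the divergence of $\mathbb Q$ from either scenario is at most $\zeta hMT/2+o(T)$. Both log-likelihood ratios have variance $O(T)$ under $\mathbb Q$.

For any sequence of rules, one of the two decisions has $\mathbb Q$-probability at least $1/2$ for infinitely many $T$. That decision is wrong in one of the scenarios. By Chebyshev's inequality and a change of measure, its probability in that scenario is at least $\exp\{-\zeta hMT/2-o(T)\}$ along this subsequence. Hence $\inf\mathcal E\le\zeta cM/(2C_M)$. Letting $M\to\infty$ completes the proof. $\square$

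## References

Bell, M. and Kochman, Y. (2021). On universality and training in binary hypothesis testing. arXiv:2004.01744.

Bleakley, K. and Ramdas, A. (2026). Extreme classification: beating chance with one training example from each class. arXiv:2609.20897.

Chan, Y.-B. and Hall, P. (2009). Scale adjustments for classifiers in high-dimensional, low sample size settings. *Biometrika*, **96**, 469–478.

Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, **280**, 643–689.

Coates, D. and Diggle, P. (1986). Tests for comparing two estimated spectral densities. *Journal of Time Series Analysis*, **7**, 7–20.

Dahlhaus, R. (1997). Fitting time series models to nonstationary processes. *Annals of Statistics*, **25**, 1–37.

Feder, M. and Merhav, N. (2002). Universal composite hypothesis testing: a competitive minimax approach. *IEEE Transactions on Information Theory*, **48**, 1504–1517.

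Fryzlewicz, P. and Nason, G. (2006). Haar-Fisz estimation of evolutionary wavelet spectra. *Journal of the Royal Statistical Society, Series B*, **68**, 611–634.

Fryzlewicz, P. and Ombao, H. (2009). Consistent classification of nonstationary time series using stochastic wavelet representations. *Journal of the American Statistical Association*, **104**, 299–312.

Fryzlewicz, P., Van Bellegem, S. and von Sachs, R. (2003). Forecasting non-stationary time series by wavelet process modelling. *Annals of the Institute of Statistical Mathematics*, **55**, 737–764.

Gerber, P. R., Han, Y. and Polyanskiy, Y. (2023). Minimax optimal testing by classification. arXiv:2306.11085.

Gerber, P. R. and Polyanskiy, Y. (2022). Likelihood-free hypothesis testing. arXiv:2211.01126.

Gutman, M. (1989). Asymptotically optimal classification for multiple tests with empirically observed statistics. *IEEE Transactions on Information Theory*, **35**, 401–408.

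Horn, A. (1950). On the singular values of a product of completely continuous operators. *Proceedings of the National Academy of Sciences*, **36**, 374–375.

Huang, H., Ombao, H. and Stoffer, D. (2004). Discrimination and classification of nonstationary time series using the SLEX model. *Journal of the American Statistical Association*, **99**, 763–774.

Krzemieniewska, K., Eckley, I. and Fearnhead, P. (2014). Classification of non-stationary time series. *Stat*, **3**, 144–157.

Nason, G., von Sachs, R. and Kroisandt, G. (2000). Wavelet processes and adaptive estimation of the evolutionary wavelet spectrum. *Journal of the Royal Statistical Society, Series B*, **62**, 271–292.

Qian, C., Ding, X. and Li, L. (2025). Structural classification of locally stationary time series based on second-order characteristics. arXiv:2507.04237.

Sakiyama, K. and Taniguchi, M. (2004). Discriminant analysis for locally stationary processes. *Journal of Multivariate Analysis*, **90**, 282–300.

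Sra, S. (2016). Positive definite matrices and the S-divergence. *Proceedings of the American Mathematical Society*, **144**, 2787–2797.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation.* New York: Springer.

Weyl, H. (1939). *The Classical Groups.* Princeton: Princeton University Press.
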